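# On the strength of facet multiplication for the Multilinear polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Facets of the Multilinear polytope can be generated by multiplying facets of lower degree. We ask how well the polytope is approximated once all such products are added. We work with downward closed hypergraphs, and we measure a relaxation by its gap: the largest ratio between its width and the width of the polytope in the same direction.

In rank three we find three regimes. The worst-case gap on $n$ nodes is $\Theta(n)$, the same order as with no cutting planes at all. For the complete tripartite hypergraph it is $n^{3/4}$, up to a factor $O((\log n)^{3/2})$. For the full hypergraph it is $\Theta(\sqrt n)$.

For every fixed rank $r\ge3$, the worst-case gap of all products is $\Theta(n)$. If only variable bounds and one facet of degree at most $s$ are multiplied, where $2\le s<r$, it is $\Theta(n^{\min\{r-s,(r-1)/2\}})$. Finally, for $n\ge r\ge 2$, products describe the polytope of the rank-$r$ full hypergraph on $n$ nodes if and only if $n=r$, or $n=r+1$ and $r$ is odd.

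*Key words: binary polynomial optimization; Multilinear polytope; facet multiplication; relaxation gap; Grothendieck's inequality*

## 1 Introduction

We consider a hypergraph $G=(V,E)$, whose edges have at least two nodes, and its *Multilinear polytope*

$$\mathrm{MP}_G=\operatorname{conv}\Big\{z\in\{0,1\}^{V\cup E}: z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.$$

Unconstrained binary polynomial optimization is linear optimization over this set. The *rank* of $G$ is the size of its largest edge. In rank two, $\mathrm{MP}_G$ is Padberg's Boolean quadric polytope [16]. The *full* hypergraph $K^{n,r}$ has $n$ nodes and all edges of size at most $r$, and its polytope is denoted by $\mathrm{MP}^{n,r}$.

The product of two valid inequalities in disjoint sets of variables can be linearized, provided that the resulting monomials are present in $G$. Multiplication by variable bounds underlies the hierarchy of Sherali and Adams [18], and Ursic [19] multiplied facets for full hypergraphs. Del Pia and Khajavirad [8, Theorem 3] give conditions under which a product of facets is a facet for a general hypergraph, and thereby turn facets of the Boolean quadric polytope into facets of any degree. They also introduce the polytope $\mathcal P^{n,r}$, defined by the products of $z_v$ and $1-z_v$ with the facets of $\mathrm{MP}^{n,r-1}$ that do not involve $v$. They characterize the facets of $\mathrm{MP}^{n,r}$ obtained in this way, and note that all facets are obtained when $n=r$.

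These results concern individual inequalities. In this paper, we ask what the operation achieves as a whole: *if all facets of lower degree were known, how well would their products approximate the Multilinear polytope?* We measure a relaxation by its *gap*, the largest ratio between the range of an objective function over the relaxation and its true range.

For graphs, the products are the McCormick inequalities. Answering a question of Luedtke, Namazifar and Linderoth [14], Boland et al. [4] prove that their worst-case gap is $\Theta(\sqrt n)$, in a pointwise version of this measure. For trilinear forms, Khot and Naor [12] give an $O(\sqrt{n/\log n})$-approximation algorithm, and Hsieh et al. [11] show that the degree-six sum-of-squares relaxation has gap $O(\sqrt n)$.

Products across a single partition of the variables correspond to the maximal tensor product of two cones. This equals the minimal tensor product only if one of the cones is simplicial [1], and quantitative comparisons for normed spaces appear in [2]. Facet multiplication uses all partitions at once, and its strength depends on how they interact. To our knowledge, its gap has not been determined in any rank above two.

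Throughout, hypergraphs are *downward closed*: every subset of an edge with at least two nodes is an edge. In rank three, the relaxation consists of products of a variable bound with a facet of a Boolean quadric polytope. We obtain the following orders for its gap.

| Downward closed hypergraph of rank three | Gap |
|---|---|
| worst case on $n$ nodes | $\Theta(n)$ |
| complete tripartite, $n$ nodes per class | $O(n^{3/4})$ and $\Omega(n^{3/4}/(\log n)^{3/2})$ |
| full, $n$ nodes | $\Theta(\sqrt n)$ |

The unit box alone has gap $O(n)$ in rank three. Thus, in the space of the original variables, a complete knowledge of the quadratic case may improve the gap by no more than a constant factor. The same trilinear objective can be modeled over a hypergraph of each of the three kinds, by adding edges with zero cost. The table therefore shows what these redundant variables are worth in the worst case.

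Our main result is the second row. Its upper bound rests on a spectral estimate that couples two different partitions. Its lower bound comes from three Hadamard matrices, joined cyclically by an array of random signs.

We also extend the first row to every fixed rank $r\ge3$. The worst-case gap of all products remains $\Theta(n)$. Products of bounds with one facet of degree at most $s$, where $2\le s<r$, have worst-case gap $\Theta(n^{\min\{r-s,(r-1)/2\}})$. Lastly, we determine all pairs $(n,r)$ with $\mathcal P^{n,r}=\mathrm{MP}^{n,r}$.

The remaining sections are arranged as follows. Section 2 defines the relaxations and collects their basic properties. Sections 3, 4 and 5 treat general, complete tripartite and full hypergraphs, respectively. Section 6 lists what remains open.

## 2 Basic properties of the product relaxations

Let $G$ be downward closed of rank $r$. We use the sign variables $x_v=1-2z_v$, and write $x^p=\prod_{v\in p}x_v$. Let $\mathcal F_G$ be the space of functions on $\{\pm1\}^V$ spanned by $1$, the variables $x_v$, and the monomials $x^e$, $e\in E$. Since $G$ is downward closed, the corresponding monomials in the variables $z_v$ span the same space.

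A point of $\mathbb R^{V\cup E}$ is thus the same as a linear functional $\Lambda$ on $\mathcal F_G$ with $\Lambda(1)=1$. The valid inequalities for $\mathrm{MP}_G$ are the conditions $\Lambda(f)\ge0$ with $f\in\mathcal F_G$ nonnegative.

We denote by $\hat f(p)$ the coefficient of $x^p$ in $f$, and by $\mathbb Ef=\hat f(\emptyset)$ the mean of $f$. We let $\|f\|$ be the maximum of $|f|$ on $\{\pm1\}^V$, which is also its maximum on $[-1,1]^V$. Unspecified constants depend on $r$ only.

For $1\le s<r$, the relaxation $\mathcal P^s_G$ is defined by

$$\Lambda\Big(g\prod_{v\in W}(1\pm x_v)\Big)\ge0. \tag{1}$$

Here $W\subseteq V$ may be empty, the signs are arbitrary, $g\ge0$ has degree at most $s$ and does not involve $W$, and the product belongs to $\mathcal F_G$. We write $\mathcal P_G=\mathcal P_G^{r-1}$. The relaxation $\mathcal Q_G$ consists of the points of $\mathcal P_G$ that also satisfy

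$$\Lambda(gh)\ge0 \tag{2}$$

for all nonconstant $g,h\ge0$ in disjoint sets of variables with $gh\in\mathcal F_G$.

It suffices to let the nonconstant factors range over facets of Multilinear polytopes of smaller rank, so finitely many inequalities are enough. Every inequality produced by [8, Theorem 3] has the form (2). Moreover, every defining polynomial of degree $r$, in (1) or in (2), is a product of two nonconstant nonnegative polynomials in disjoint variables.

Two special cases will be used.

- *If $r=3$, then $\mathcal Q_G=\mathcal P_G$.* One factor in (2) is then affine, and hence is a nonnegative combination of $1$ and the bounds $1\pm x_v$ on its variables.
- *If $G=K^{n,r}$, then $\mathcal P_G=\mathcal P^{n,r}$.* Facets of $\mathrm{MP}^{n-1,r-1}$ remain facets when a node is added [8, Corollary 3]. Hence $\mathcal P^{n,r}$ satisfies (1) whenever $W\neq\emptyset$. The case $W=\emptyset$ follows from the identity $2g=(1+x_v)g|_{x_v=1}+(1-x_v)g|_{x_v=-1}$.

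The *gap* of a relaxation $\mathcal R\supseteq\mathrm{MP}_G$ is

$$\gamma(\mathcal R)=\sup_{f}\frac{\max_{\Lambda\in\mathcal R}\Lambda(f)-\min_{\Lambda\in\mathcal R}\Lambda(f)}{\max f-\min f},$$

where $f$ ranges over the nonconstant elements of $\mathcal F_G$.

**Lemma 1.** *Let $\mathcal R\supseteq \mathrm{MP}_G$.*

*(i) If $|\Lambda(f)|\le K\|f\|$ for all $\Lambda\in\mathcal R$ and $f\in\mathcal F_G$, then $\gamma(\mathcal R)\le K$.*

*(ii) If $\Lambda\in\mathcal R$, $f\ne0$ and $\mathbb Ef=0$, then $\gamma(\mathcal R)\ge\Lambda(f)/(2\|f\|)$.*

*(iii) Deleting nodes together with the edges that contain them, while keeping the rank, does not increase the gap of $\mathcal P^s_G$ or of $\mathcal Q_G$.*

*Proof.* For (i), shift $f$ so that $\max f=-\min f$. For (ii), compare $\Lambda$ with the point $\mathbb E\in\mathrm{MP}_G$.

For (iii), take a feasible functional of the smaller hypergraph, and compose it with the substitution $x_v=1$ for all deleted nodes. This substitution turns each defining polynomial into a defining polynomial of the smaller relaxation, or into zero. Hence the composition is feasible for the larger hypergraph. □

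**Lemma 2.** *Let $\Lambda\in\mathcal P_G^s$. If $g$ has degree at most $s$, does not involve $W$, and $x^Wg\in\mathcal F_G$, then $|\Lambda(x^Wg)|\le\|g\|$.*

*Proof.* Assume that $g\neq0$. For $\tau\in\{\pm1\}^W$, let $\delta_\tau=\prod_{v\in W}(1+\tau_vx_v)/2$. Applying (1) to $\|g\|\pm g$ gives $|\Lambda(\delta_\tau g)|\le\|g\|\Lambda(\delta_\tau)$. The claim follows because $\sum_\tau\delta_\tau=1$ and $x^W=\sum_\tau\pm\delta_\tau$. □

We close this section with a tool for constructing feasible points. Call $G$ *$r$-partite* if $V$ is partitioned into classes $V_1,\dots,V_r$ and every edge meets each class at most once. For $I\subseteq[r]$, an *$I$-form* is a polynomial each of whose monomials contains exactly one variable from each class $V_q$, $q\in I$, and no other variable. We identify forms with their arrays of coefficients, and denote the entrywise inner product by $\langle\cdot,\cdot\rangle$.

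Given a real function $Z$ on the edges of size $r$, let $\Lambda_Z(x^e)=Z_e$ on these edges, and let $\Lambda_Z$ vanish on all other nonconstant monomials. An *extension* of $Z$ is an array on $V_1\times\dots\times V_r$ that agrees with $Z$ on the edges of size $r$.

**Lemma 3 (Extension Lemma).** *Let $G$ be $r$-partite.*

*(i) Suppose that for each $S\subset[r]$ with $|S|=s$, the function $Z$ has an extension $A$ with the following property: $|\langle A',g\rangle|\le\|g\|$ for every $S$-form $g$ and every slice $A'$ obtained from $A$ by fixing the indices outside $S$. Then $\Lambda_Z\in\mathcal P^s_G$.*

*(ii) Suppose that for each partition of $[r]$ into nonempty sets $I,J$, the function $Z$ has an extension $A$ with $|\langle A,gh\rangle|\le\|g\|\|h\|$ for all $I$-forms $g$ and $J$-forms $h$. Then $\Lambda_Z\in\mathcal Q_G$.*

*Proof.* Let $gh$ be a defining polynomial, where in part (i) we take $h=\prod_{v\in W}(1\pm x_v)$. If $gh$ has degree less than $r$, then $\Lambda_Z(gh)=\mathbb E(gh)\ge0$.

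Suppose that the degree is $r$. A top-degree monomial of $g$ and a top-degree monomial of $h$ meet complementary sets of classes $I$ and $J$. Since $gh\in\mathcal F_G$, every monomial of $g$ meets only classes in $I$, each at most once. Hence the top-degree part $g^*$ of $g$ is an $I$-form.

Multiply all variables of each class $q\in I$ by an independent uniform sign $\epsilon_q$, and call the resulting point $\epsilon x$. Then

$$|g^*(x)|=\Big|\mathbb E_\epsilon\Big[g(\epsilon x)\prod_{q\in I}\epsilon_q\Big]\Big|\le\mathbb E_\epsilon\, g(\epsilon x)=\mathbb Eg .$$

Likewise, $h^*$ is a $J$-form with $\|h^*\|\le\mathbb Eh$. For every extension $A$ we have

$$\Lambda_Z(gh)=\mathbb Eg\,\mathbb Eh+\langle A,g^*h^*\rangle .$$

This proves (ii), as both factors can be taken nonconstant. In (i) we have $h^*=\pm x^W$ and $|I|\le s$. Choose $S\supseteq I$ of size $s$, and let $W'$ be the part of $W$ that lies in the classes of $S$. The last term is then, up to sign, the inner product of a slice with the $S$-form $g^*x^{W'}$. Its absolute value is at most $\|g^*\|\le\mathbb Eg$. □

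## 3 General hypergraphs

In this section, we determine the worst-case gap in every fixed rank. The Extension Lemma allows a different extension for each partition. To exploit this, we choose the extensions first and independently of each other. We then define the hypergraph as the set of positions where they all agree.

**Lemma 4.** *Let $2\le s<r$, and let $S\subset[r]$ have size $s$. For $\mathbf i\in[m]^r$, let $\mathbf j$ be its restriction to $[r]\setminus S$, and set*

$$A_{\mathbf i}=\prod_{q\in S}\alpha_q(\mathbf j,i_q), \tag{3}$$

*where all $\alpha_q(\mathbf j,i)$ are independent uniform signs. For every fixed sign array $\phi$, with probability at least $1-2^{-m}$, the form with coefficients $\phi_{\mathbf i}A_{\mathbf i}$ has norm $O(m^{(r+1)/2}+m^s)$.*

*Proof.* Fix a point of $\{\pm1\}^{rm}$. The value of the form at this point is $m^{s/2}\sum_{\mathbf j}\eta_{\mathbf j}$, where the $m^{r-s}$ variables $\eta_{\mathbf j}$ are independent. Each of them is a homogeneous polynomial of degree $s$ in uniform signs, with mean zero, variance one, and $|\eta_{\mathbf j}|\le m^{s/2}$.

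A polynomial $\eta$ of degree $s$ in uniform signs satisfies $\|\eta\|_k\le(k-1)^{s/2}\|\eta\|_2$ for $k\ge2$ [15, Theorem 9.21]. Hence, for all integers $k\geq2$,

$$\mathbb E|\eta_{\mathbf j}|^k\le\min\{k,m\}^{sk/2}\le k^{k+s-2}\,m^{(s/2-1)(k-2)}\le C\,\frac{k!}{2}\,b^{k-2},\qquad b=4m^{s/2-1}.$$

By Bernstein's inequality [5, Theorem 2.10], with probability at least $1-2e^{-t}$,

$$\Big|\sum_{\mathbf j}\eta_{\mathbf j}\Big|\le\sqrt{2Cm^{r-s}t}+bt .$$

Take $t=(r+2)m$, and apply a union bound over the $2^{rm}$ points. □

**Theorem 1.** *Fix $r\ge3$ and $2\le s<r$. Over all downward closed hypergraphs $G$ of rank $r$ with $n$ nodes,*

$$\max_G\gamma(\mathcal P^s_G)=\Theta\big(n^{\min\{r-s,\,(r-1)/2\}}\big)\qquad\text{and}\qquad\max_G\gamma(\mathcal Q_G)=\Theta(n).$$

*Proof.* We start with the upper bounds. Let $\Lambda\in\mathcal P_G^s$ and $f\in\mathcal F_G$, and order the nodes. Group the monomials of degree at least $r-s$ according to the set $W$ of their first $r-s$ nodes. This gives

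$$f=\sum_{|p|<r-s}\hat f(p)x^p+\sum_{|W|=r-s}x^Wg_W .$$

The polynomial $g_W$ has degree at most $s$. It is the average of $x^Wf$ over all variables up to the last node of $W$, so $\|g_W\|\le\|f\|$. Since also $|\hat f(p)|\le\|f\|$, Lemma 2 gives $|\Lambda(f)|=O(n^{r-s})\|f\|$.

Lemma 2 also gives $|\Lambda(x^p)|\le1$ for every monomial. The Bohnenblust–Hille inequality on the Boolean cube [7] states that the $\ell_{2r/(r+1)}$-norm of the coefficients of a polynomial $f$ of degree at most $r$ is $O(\|f\|)$. By Hölder's inequality,

$$|\Lambda(f)|\le\sum_p|\hat f(p)|=O(n^{(r-1)/2})\|f\|. \tag{4}$$

Both upper bounds now follow from Lemma 1(i) and the inclusion $\mathcal Q_G\subseteq\mathcal P_G^{r-1}$.

We turn to the lower bounds. By Lemma 1(iii), we may assume that $n=rm$ with $m$ large. Suppose that $A^1,\dots,A^N$ are sign arrays on $[m]^r$, where $N$ depends on $r$ only. For $T\subseteq[N]$, let $A^{(T)}$ be the entrywise product of the arrays $A^t$, $t\in T$. Assume that

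$$\|A^{(T)}\|=O(\Delta)\quad\text{for all } T\neq\emptyset,\qquad\text{where }\Delta=o(m^r). \tag{5}$$

Let $G$ be the downward closed $r$-partite hypergraph generated by the positions at which all $N$ arrays agree. Let $f_{\mathbf i}$ be their common value at such a position, and let $f_{\mathbf i}=0$ elsewhere. Expanding $\prod_t(1\pm A^t_{\mathbf i})/2$, we obtain

$$f_{\mathbf i}=2^{1-N}\sum_{|T|\text{ odd}}A^{(T)}_{\mathbf i},\qquad |f_{\mathbf i}|=2^{1-N}\sum_{|T|\text{ even}}A^{(T)}_{\mathbf i}. \tag{6}$$

Hence $\|f\|=O(\Delta)$, and

$$\Lambda_f(f)=\sum_{\mathbf i}|f_{\mathbf i}|\ge2^{1-N}m^r-O(\Delta).$$

By Lemma 1(ii), every relaxation that contains $\Lambda_f$ has gap $\Omega(m^r/\Delta)$. Note that each $A^t$ is an extension of $f$.

For $\mathcal P_G^s$, take one independent array (3) for each set $S$ of size $s$. For each nonempty $T$, condition on all but one of its arrays and apply Lemma 4. This shows that (5) holds with high probability for $\Delta=m^{(r+1)/2}+m^s$. Each slice of (3) with the indices outside $S$ fixed is a product of sign vectors, so its inner product with an $S$-form $g$ is a value of $g$. By Lemma 3(i), $\Lambda_f\in\mathcal P^s_G$.

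For $\mathcal Q_G$, take one independent array $\alpha(i_p,i_q)\beta(i_p,i_{q'})$ for each triple of distinct indices $p,q,q'\in[r]$, where $\alpha$ and $\beta$ are random sign matrices. After conditioning as before, apply Lemma 4, with parameters $3$ and $2$, to each of the $m^{r-3}$ choices of the other indices. Summing the resulting bounds gives (5) with high probability for $\Delta=m^{r-1}$.

Now let $I,J$ be a partition of $[r]$ with $|J|\ge2$. Choose $p\in I$ and $q,q'\in J$, and let $A$ be the corresponding array. For an $I$-form $g$ and a $J$-form $h$,

$$|\langle A,gh\rangle|=\Big|\sum_{i}g(e_i,\mathbf 1,\dots,\mathbf 1)\,h\big(\alpha(i,\cdot),\beta(i,\cdot),\mathbf 1,\dots,\mathbf 1\big)\Big|\le\|h\|\sum_i|g(e_i,\mathbf 1,\dots,\mathbf 1)|\le\|g\|\|h\|,$$

where the classes $p$ and $q,q'$ are listed first, and $e_i$ is a unit vector. By Lemma 3(ii), $\Lambda_f\in\mathcal Q_G$. □

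Up to a constant factor, (4) holds for every point of the box $[0,1]^{V\cup E}$. Hence, for $s\le(r+1)/2$, the relaxation $\mathcal P_G^s$ has the same worst-case order as the box. In particular, this is true of the liftings of Boolean quadric facets in [8, Corollary 7], in every rank $r\ge3$.

In rank three, the construction can be made explicit.

**Example 1.** Let $m\ge4$ be a power of two, let $\chi$ be the canonical additive character of $\mathbb F_m$, and let $\omega\in\mathbb F_m\setminus\{0,1\}$. For $i,j,k\in\mathbb F_m$, define

$$A^1_{ijk}=\chi(ij+ik),\qquad A^2_{ijk}=\chi(ij+jk),\qquad A^3_{ijk}=\chi(\omega ik+\omega jk).$$

Their product is $\chi((1+\omega)(ik+jk))$. Each of these four arrays consists of two Hadamard matrices with a common index, as in the classical example of Bohnenblust and Hille [3]. Each has norm at most $m^2$, by the Cauchy–Schwarz inequality. The entries of the entrywise products $A^1A^2$, $A^1A^3$ and $A^2A^3$ sum to $m^2$, $0$ and $0$.

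By (6), $\|f\|\le m^2$ and $\Lambda_f(f)\ge m^3/4$. Fixing the $t$-th index of $A^t$ leaves a sign matrix of rank one, so $\Lambda_f\in\mathcal P_G$. The resulting hypergraph has $3m$ nodes and gap at least $m/8$. ◇

## 4 Complete tripartite hypergraphs

Let $T_n$ be the hypergraph with three classes of $n$ nodes, whose edges are all sets of two or three nodes from distinct classes. In the terminology of [8, Section 4.1], it is the multiplication hypergraph of three edgeless graphs. It is also the downward closure of the hypergraph of rank-one Boolean tensor factorization [9].

Since every triple is now an edge, the extensions in Lemma 3 must coincide, and the construction of Section 3 is no longer available. We show that this lowers the exponent from $1$ to $3/4$. The variables of the three classes are denoted by $x_i$, $y_j$ and $w_k$.

### 4.1 The upper bound

We use two classical inequalities. The first is the Khintchine–Kahane inequality [13]: for vectors $u_i$ in a Hilbert space and uniform signs $\epsilon_i$,

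$$\Big(\sum_i\|u_i\|_2^2\Big)^{1/2}\le\sqrt2\;\mathbb E\Big\|\sum_i\epsilon_iu_i\Big\|_2. \tag{7}$$

The second is Grothendieck's inequality (see [17]): for a bilinear form $g$ and unit vectors $u_k$,

$$\sum_j\Big\|\sum_kg_{jk}u_k\Big\|_2\le K_G\|g\|,\qquad K_G<1.8 .$$

The next lemma combines them by fixing one class at random, an idea also used in [6, 12].

**Lemma 5.** *Let $f$ be a trilinear form, and let $u_k$ be unit vectors in a Hilbert space. Then*

$$\sum_k\Big(\sum_{i,j}f_{ijk}^2\Big)^{1/2}\le2\|f\|\qquad\text{and}\qquad\sum_j\Big(\sum_i\Big\|\sum_kf_{ijk}u_k\Big\|_2^2\Big)^{1/2}\le\sqrt2K_G\|f\|.$$

*Proof.* For all sign vectors $x,y$ we have $\sum_k|\sum_{i,j}f_{ijk}x_iy_j|\le\|f\|$. Average over $x$ and $y$, and use (7) twice. This gives the first bound.

For each sign vector $x$, Grothendieck's inequality gives $\sum_j\|\sum_{i,k}x_if_{ijk}u_k\|_2\le K_G\|f\|$. Average over $x$ and use (7). This gives the second bound. □

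**Proposition 1.** *Let $Z$ be an $n\times n\times n$ array. Suppose that each slice $Z_{i\cdot\cdot}$ and each slice $Z_{\cdot j\cdot}$ is a convex combination of sign matrices of rank one. Then $|\langle Z,f\rangle|\le6n^{3/4}\|f\|$ for every trilinear form $f$.*

*Proof.* Assume that $\|f\|=1$, and let $\nu_k=(\sum_{i,j}f_{ijk}^2)^{1/2}$. By Lemma 5, $\sum_k\nu_k\le2$. Discard the indices with $\nu_k=0$, and let $D$ be the diagonal matrix with entries $\sqrt{\nu_k}$. Define the vectors

$$\varphi_{ij}=D^{-1}f_{ij\cdot},\qquad\zeta_{ij}=DZ_{ij\cdot}.$$

Then $\langle Z,f\rangle=\sum_{i,j}\varphi_{ij}^\top\zeta_{ij}$ and $\sum_{i,j}\|\varphi_{ij}\|_2^2=\sum_k\nu_k\le2$.

By assumption, for each $i$ there are random sign vectors $y,w$ with $Z_{ijk}=\mathbb E[y_jw_k]$. Let $A_i=\mathbb E[Dww^\top D]$. Since $\zeta_{ij}=\mathbb E[y_jDw]$, the Cauchy–Schwarz inequality gives $\zeta_{ij}\zeta_{ij}^\top\preceq A_i$. Define $B_j$ in the same way from the slice $Z_{\cdot j\cdot}$. We then have

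$$\zeta_{ij}\zeta_{ij}^\top\preceq A_i,\qquad\zeta_{ij}\zeta_{ij}^\top\preceq B_j,\qquad\operatorname{tr}B_j\le2. \tag{8}$$

Set $M=\frac1n\sum_iA_i$ and $R=M+\frac1n\mathrm{Id}$. By the Cauchy–Schwarz inequality,

$$|\langle Z,f\rangle|\le\sum_j\Big(\sum_i\varphi_{ij}^\top R\,\varphi_{ij}\Big)^{1/2}\Big(\sum_i\zeta_{ij}^\top R^{-1}\zeta_{ij}\Big)^{1/2}. \tag{9}$$

We bound the two factors separately. Mixing the distributions that define the matrices $A_i$, we obtain a single random sign vector $w$ with $M=\mathbb E[Dww^\top D]$. Thus $\varphi_{ij}^\top M\varphi_{ij}=\mathbb E(\sum_kf_{ijk}w_k)^2$. The random variables $w_k$ are unit vectors in $L_2$, so Lemma 5 yields

$$\sum_j\Big(\sum_i\varphi_{ij}^\top R\,\varphi_{ij}\Big)^{1/2}\le\sqrt2K_G+\frac1{\sqrt n}\sum_j\Big(\sum_i\|\varphi_{ij}\|_2^2\Big)^{1/2}\le\sqrt2(K_G+1). \tag{10}$$

For the second factor, we use both dominations in (8) at once. Let $\Pi_\theta$ be the orthogonal projection onto the sum of the eigenspaces of $M$ with eigenvalue at most $\theta$. Then

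$$\|\Pi_\theta\zeta_{ij}\|_2^4=\operatorname{tr}\big(\Pi_\theta\zeta_{ij}\zeta_{ij}^\top\Pi_\theta\cdot\zeta_{ij}\zeta_{ij}^\top\big)\le\operatorname{tr}(\Pi_\theta A_i\Pi_\theta B_j).$$

Summing over $i$ and using $\Pi_\theta M\Pi_\theta\preceq\theta\,\mathrm{Id}$, we get $\sum_i\|\Pi_\theta\zeta_{ij}\|_2^4\le2n\theta$. Hence, for every $j$,

$$\sum_i\|\Pi_\theta\zeta_{ij}\|_2^2\le n\sqrt{2\theta}.$$

Since $R^{-1}=\int_0^\infty\Pi_\theta\,(\theta+1/n)^{-2}\,d\theta$, it follows that

$$\sum_i\zeta_{ij}^\top R^{-1}\zeta_{ij}\le\int_0^\infty\frac{n\sqrt{2\theta}}{(\theta+1/n)^2}\,d\theta=\frac{\pi}{\sqrt2}\,n^{3/2}. \tag{11}$$

Substitute (10) and (11) in (9), and note that $\sqrt2(K_G+1)(\pi/\sqrt2)^{1/2}<6$. □

Slices in a single direction would not suffice. Indeed, the array $A^1$ of Example 1 satisfies the assumption for the index $i$, and yet $\langle A^1,A^1\rangle\ge m\|A^1\|$.

### 4.2 The lower bound

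We need an array whose slices are simple in all three directions, but whose norm is almost as small as that of a random array. The next lemma supplies the random part of the construction. Its proof groups entries by magnitude, in the manner of Kahn and Szemerédi [10].

**Lemma 6.** *Let $d\ge2$ be a power of two. There is a sign array $\sigma$ on $[d]^3$ such that*

$$\Phi(X,Y,W):=\sum_{a,b,c}\sigma_{abc}X_{ab}Y_{bc}W_{ca}$$

*satisfies $|\Phi(X,Y,W)|=O(d(\log d)^{3/2})$ for all $d\times d$ matrices $X,Y,W$ whose columns have Euclidean norm at most one.*

*Proof.* For $t\in\{1,2,4,\dots,d\}$, we define two subsets of the unit ball of $\mathbb R^d$.

- The set $\mathcal M_t$ consists of the vectors with exactly $t$ nonzero entries, each equal to $\pm t^{-1/2}$.
- The set $\mathcal N_t$ is the union, over all supports of size $t$, of a $\frac12$-net with at most $5^t$ points of the unit ball on that support.

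Both sets have at most $(5d)^t$ elements. Every vector of norm at most one with at most $t$ nonzero entries lies in $2\operatorname{conv}\mathcal N_t$.

A *test of level $t$* is a triple $(X,Y,W)$ in which one matrix has its columns in $\mathcal M_t$, and the other two have their columns in $\mathcal N_t$. There are at most $3(5d)^{3td}$ such tests. If the first matrix is the one with columns in $\mathcal M_t$, then

$$\sum_{a,b,c}X_{ab}^2Y_{bc}^2W_{ca}^2\le\frac1t\sum_a\sum_cW_{ca}^2\sum_bY_{bc}^2\le\frac dt .$$

The other two cases follow by cyclic symmetry.

Choose $\sigma$ uniformly at random, and let $\lambda=4d\sqrt{\log(5d)}$. By Hoeffding's inequality, a test of level $t$ has $|\Phi|>\lambda$ with probability at most $2(5d)^{-8td}$. By a union bound, we may fix $\sigma$ so that $|\Phi|\le\lambda$ for all tests of all levels.

Now let $X,Y,W$ be as in the statement. Let $X^{[t]}$ retain the $t$ largest entries in absolute value of each column of $X$, with ties broken by index, and let $X^{[1/2]}=0$. The columns of $X^{[t]}-X^{[t/2]}$ have at most $t$ nonzero entries, each of absolute value at most $\sqrt{2/t}$. They therefore lie in $\sqrt2\operatorname{conv}\mathcal M_t$. Use the same notation for $Y$ and $W$.

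The difference

$$\Phi(X^{[t]},Y^{[t]},W^{[t]})-\Phi(X^{[t/2]},Y^{[t/2]},W^{[t/2]})$$

is a sum of three terms, obtained by changing one matrix at a time. In each term, one matrix has its columns in $\sqrt2\operatorname{conv}\mathcal M_t$, and the other two have their columns in $2\operatorname{conv}\mathcal N_t$. By trilinearity and convexity, each term has absolute value at most $4\sqrt2\lambda$. Summing over the $1+\log_2d$ levels completes the proof. □

**Proposition 2.** *Let $n=d^2$, where $d\ge2$ is a power of two. There is an $n\times n\times n$ sign array $f$ such that:*

*(i) $\|f\|=O(n^2(\log n)^{3/2})$;*

*(ii) $|\langle f',g\rangle|\le\sqrt2\,n^{1/4}\|g\|$ for every slice $f'$ of $f$, in any of the three directions, and every bilinear form $g$.*

*Proof.* Let $H$ be a Hadamard matrix of order $d$, and let $\sigma$ be given by Lemma 6. Index the three classes by pairs $i=(a',b)$, $j=(b',c)$ and $k=(c',a)$ in $[d]^2$, and define

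$$f_{ijk}=\sigma_{abc}\,H_{a'a}\,H_{b'b}\,H_{c'c}.$$

Given sign vectors $x,y,w$, set

$$X_{ab}=\frac1d\sum_{a'}H_{a'a}x_{(a',b)},\qquad Y_{bc}=\frac1d\sum_{b'}H_{b'b}y_{(b',c)},\qquad W_{ca}=\frac1d\sum_{c'}H_{c'c}w_{(c',a)}.$$

Since $H^\top H=HH^\top=d\,\mathrm{Id}$, all columns of $X$, $Y$ and $W$ are unit vectors. Moreover, $f(x,y,w)=d^3\Phi(X,Y,W)$. This proves (i).

For (ii), by cyclic symmetry it suffices to fix $i=(a',b)$. Then $f_{ijk}=H_{b'b}N_{ck}$, where the sign $N_{ck}=\sigma_{abc}H_{a'a}H_{c'c}$ depends on $j$ only through $c$. Given $g$, let

$$\tilde g_{ck}=\sum_{b'}H_{b'b}\,g_{(b',c),k}.$$

Every value of $\tilde g$ at sign vectors is a value of $g$ at sign vectors, so $\|\tilde g\|\le\|g\|$. By the Cauchy–Schwarz inequality and (7),

$$|\langle f_{i\cdot\cdot},g\rangle|\le\sum_{c,k}|\tilde g_{ck}|\le\sqrt d\sum_k\Big(\sum_c\tilde g_{ck}^2\Big)^{1/2}\le\sqrt{2d}\,\|\tilde g\|.\qquad\square$$

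We can now determine the exponent of the gap.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $n\ge2$,*

$$\frac{c\,n^{3/4}}{(\log n)^{3/2}}\le\gamma(\mathcal P_{T_n})=\gamma(\mathcal Q_{T_n})\le13\,n^{3/4}.$$

*Proof.* The two relaxations coincide because the rank is three. Let $\Lambda\in\mathcal P_{T_n}$, and set $Z_{ijk}=\Lambda(x_iy_jw_k)$. By Lemma 2, every slice $Z'$ of $Z$ satisfies $|\langle Z',g\rangle|\le\|g\|$ for all bilinear forms $g$. By the separation theorem, $Z'$ is a convex combination of sign matrices of rank one.

Write $f\in\mathcal F_{T_n}$ as a sum of eight $I$-forms $f_I$, $I\subseteq[3]$. Averaging over sign changes of whole classes, as in the proof of Lemma 3, shows that $\|f_I\|\le\|f\|$. Apply Lemma 2 to the seven forms with $|I|\le2$, and Proposition 1 to the trilinear form. This gives $|\Lambda(f)|\le(7+6n^{3/4})\|f\|$, and the upper bound follows from Lemma 1(i).

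For the lower bound, by Lemma 1(iii) we may assume that $n\ge4$ is a power of four. Let $f$ be given by Proposition 2, and let $Z=f/(\sqrt2\,n^{1/4})$. By Lemma 3(i), $\Lambda_Z\in\mathcal P_{T_n}$. Since $\Lambda_Z(f)=n^{11/4}/\sqrt2$, Lemma 1(ii) completes the proof. □

The relaxation $\mathcal P_{T_n}$ implies every valid inequality for the Boolean quadric polytope of $K_{n,n}$, on each pair of classes. Nevertheless, on trilinear objectives its worst-case gap exceeds that of the polynomial-size semidefinite relaxation of [11] by a polynomial factor.

## 5 Full hypergraphs

We now turn to the polytope $\mathcal P^{n,r}$ of [8], and we write $\mathcal Q^{n,r}$ for $\mathcal Q_G$ with $G=K^{n,r}$. Squares of linear forms are now available as factors. In rank three, they lower the exponent to $1/2$. The upper bound below matches the order obtained in [11] from a relaxation of degree six, and like that result it relies on Grothendieck's inequality.

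**Theorem 3.** *For every fixed $r\ge3$ we have $\gamma(\mathcal Q^{n,r})=\Omega(\sqrt n)$. For $r=3$ we have $\gamma(\mathcal P^{n,3})=\gamma(\mathcal Q^{n,3})=\Theta(\sqrt n)$.*

*Proof.* We first prove the upper bound for $r=3$. Let $\Lambda\in\mathcal P^{n,3}$, let $f$ have degree at most three, and let $f_3$ be its cubic part. The polynomial $t\mapsto f(tx)$ is bounded by $\|f\|$ on $[-1,1]$. By Chebyshev's bound on the leading coefficient, $\|f_3\|\le4\|f\|$. Lemma 2 then gives $|\Lambda(f-f_3)|\le5\|f\|$.

Write $f_3=\sum_{i,j,k}F_{ijk}x_ix_jx_k$, where $F$ is symmetric and vanishes when two indices coincide. By polarization, the trilinear form $F$ satisfies $\|F\|\le\frac{27}{6}\|f_3\|\le18\|f\|$.

Since $\Lambda$ is nonnegative on squares of linear forms, there are unit vectors $u_k$ with $\Lambda(x_jx_k)=u_j^\top u_k$. For $i\neq j$, let $\ell=\sum_kF_{ijk}x_k$. For every real $t$, the polynomial

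$$(1+x_i)(tx_j-\ell)^2+(1-x_i)(tx_j+\ell)^2=2t^2-4t\,x_ix_j\ell+2\ell^2$$

is a sum of two polynomials of the form (1). Hence

$$|\Lambda(x_ix_j\ell)|\le\Lambda(\ell^2)^{1/2}=\Big\|\sum_kF_{ijk}u_k\Big\|_2 .$$

Sum over $i$ and $j$. The Cauchy–Schwarz inequality and Lemma 5 give $|\Lambda(f_3)|\le\sqrt{2n}\,K_G\|F\|$, and Lemma 1(i) applies.

For the lower bound, let $m\ge r$ be a prime with $rm\le n$ and $m=\Omega(n)$. Label $rm$ of the nodes by $[r]\times\mathbb F_m$. Call the $m^2$ edges $\{(q,a+qb):q\in[r]\}$, $a,b\in\mathbb F_m$, *lines*. Two lines share at most one node.

By Hoeffding's inequality and a union bound, there are signs $\sigma_e$ such that $f=\sum_e\sigma_ex^e$, summed over the lines, has norm $O(m^{3/2})$. Let $\rho=\exp(-r)$. Define $\Lambda(x^e)=\rho\sigma_e$ on the lines, and let $\Lambda$ vanish on all other nonconstant monomials. Then $\Lambda(f)=\rho m^2$, so by Lemma 1(ii) it remains to show that $\Lambda\in\mathcal Q^{n,r}$.

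Only defining polynomials $gh$ of degree $r$, with both factors nonconstant, need to be checked. Let $U$ be the set of variables of $g$. Then

$$\Lambda(gh)\ge\mathbb Eg\,\mathbb Eh-\rho\,\Sigma,\qquad\Sigma=\sum_e|\hat g(e\cap U)|\,|\hat h(e\setminus U)| ,$$

and only lines with $|e\cap U|=\deg g$ contribute to $\Sigma$. Two cases arise.

(a) Both degrees are at least two. The sets $e\cap U$ that contribute are then distinct, and so are the sets $e\setminus U$. Hence $\Sigma\le\|g\|_2\|h\|_2$. A nonnegative polynomial $g$ of degree $k$ satisfies $\|g\|_2\le\exp(k)\,\mathbb Eg$ [15, Theorem 9.22]. Therefore $\rho\Sigma\le\mathbb Eg\,\mathbb Eh$.

(b) One factor, say $g$, is affine. Then $\sum_v|\hat g(\{v\})|\le\mathbb Eg$. For fixed $v$, the sets $e\setminus\{v\}$ with $e\ni v$ are pairwise disjoint and have size $\deg h$. Condition the uniform distribution on each $x^{e\setminus\{v\}}$ having the sign opposite to that of its coefficient in $h$, choosing arbitrarily if the coefficient is zero. The conditional mean of $h$ is $\mathbb Eh-\sum_{e\ni v}|\hat h(e\setminus\{v\})|$, and it is nonnegative. Therefore $\Sigma\le\mathbb Eg\,\mathbb Eh$. □

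Our last result determines when there is no gap at all. Besides the case $n=r$ noted in [8], there is exactly one more family.

**Theorem 4.** *For $2\le r\le n$, the following are equivalent:*

*(i) $\mathcal P^{n,r}=\mathrm{MP}^{n,r}$;*

*(ii) $\mathcal Q^{n,r}=\mathrm{MP}^{n,r}$;*

*(iii) $n=r$, or $n=r+1$ and $r$ is odd.*

*Proof.* Here we regard polynomials as functions on $\{0,1\}^m$, and we denote by $\delta_a$ the indicator function of a point $a$. The facets of $\mathrm{MP}^{m,r}$ are the extreme rays of the cone of nonnegative functions of degree at most $r$. A function $f$ has degree at most $r$ if and only if

$$\sum_a(-1)^{|a|}f(a)\,p(a)=0\quad\text{for all polynomials } p\text{ of degree at most }m-r-1. \tag{12}$$

Hence, for $m=r$ the extreme rays are the functions $\delta_a$. For $m=r+1$, they are the functions $\delta_a+\delta_b$ with $|a|$ even and $|b|$ odd.

Assume (iii). If $n=r+1$ is even, two points of different parity are not complementary, so they agree in some coordinate. In both cases, each extreme ray therefore vanishes on a facet of the cube. It can thus be written as $(1\pm x_v)g$, where $g\ge0$ has degree at most $r-1$ and does not involve $v$. This proves (i). Clearly (i) implies (ii).

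Now assume that (iii) fails. We construct a facet $f$ of $\mathrm{MP}^{m,r}$, for some $m\le n$, such that $\{\mathbf 0,\mathbf 1\}$ is the only complementary pair in the support of $f$.

If $r$ is even, take $m=r+1$ and $f=\delta_{\mathbf 0}+\delta_{\mathbf 1}$. If $r$ is odd, take $m=r+2\ge5$ and

$$f=\delta_{\mathbf 0}+\sum_{j=3}^m\delta_{\mathbf 1-e_j}+(m-3)\,\delta_{\mathbf 1}+\delta_{e_1}+\delta_{e_2}.$$

The first two terms are supported on even points, and the last three on odd points. Each of the two groups has total weight $m-1$ and weighted sum $(m-2,m-2,m-3,\dots,m-3)$. Hence (12) holds. The $m+2$ points of the support affinely span $\mathbb R^m$, so their affine dependency is unique up to scaling. By (12), $f$ spans an extreme ray.

In both cases, $f$ defines a facet of $\mathrm{MP}^{n,r}$ and has degree exactly $r$ [8, Corollary 3 and Lemma 3]. Suppose that (ii) holds. Since $\mathrm{MP}^{n,r}$ is full-dimensional, $f$ is a positive multiple of a defining polynomial of $\mathcal Q^{n,r}$. Thus $f=gh$, with $g$ and $h$ nonconstant and in disjoint variables.

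Let $a\in\{0,1\}^m$ be the incidence vector of the set of variables of $g$. Then $a\notin\{\mathbf 0,\mathbf 1\}$, and

$$f(a)\,f(\mathbf 1-a)=f(\mathbf 0)\,f(\mathbf 1)>0 .$$

This is a second complementary pair in the support of $f$, a contradiction. □

**Example 2.** By Theorem 4, every facet of $\mathrm{MP}^{4,3}$ is the product of a variable bound with a facet of $\mathrm{MP}^{3,2}$. For five nodes, the construction in the proof gives

$$f=(1-z_3)(1-z_4)(1-z_5)+z_1z_2(z_3+z_4+z_5-1).$$

Hence the inequality

$$z_3+z_4+z_5+z_{12}-z_{34}-z_{35}-z_{45}+z_{345}-z_{123}-z_{124}-z_{125}\le1$$

defines a facet of $\mathrm{MP}^{n,3}$ for every $n\ge5$, and it is not implied by the products of facets of lower degree. ◇

## 6 Concluding remarks

We measured the combined strength of all the inequalities obtained by facet multiplication for downward closed hypergraphs. In rank three, the exponent of the gap is $1$ in the worst case, $3/4$ for complete tripartite hypergraphs, and $1/2$ for full hypergraphs. In the worst case, then, products of quadratic facets lower the order of the gap only if variables absent from the objective function are introduced.

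Two questions are not settled here. We do not know whether a logarithmic factor is necessary in Theorem 2. For $r\ge4$, we have not determined the exponent for complete $r$-partite or full hypergraphs. For the latter, Theorems 1 and 3 place it between $1/2$ and $1$.
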